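\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lag}{\operatorname{lag}}
\begin{document}

\title{Long-run minimax tracking of a periodic demand\\ in zero-inertia open channel flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We study the delivery of a periodic demand at the weir of a 1-D open channel by a bounded upstream inflow. The plant is the nonlinear zero-inertia model with a wet bed and positive discharge, and the cost is the peak tracking error. For every continuous periodic demand, we prove that no inflow does better in the long run than the best inflow having the period of the demand. If the demand cannot be met exactly, then every best periodic inflow is on-off with finitely many switches per period, every flow that stays within the optimal error converges to a single periodic flow, and a turnpike property holds on finite horizons. No convexity or smallness is assumed.

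\section{Introduction}

The demand on an irrigation canal often repeats from day to day. The head gate has a limited range and the channel smooths whatever is released, so most demands cannot be met exactly. An operator then needs to know how small the error can be kept, and whether a fixed daily schedule is enough to keep it there. \\

For the linear Hayami model, Rabbani et al.\ compute the inflow that produces a prescribed, sufficiently smooth outflow \cite{Rabbani}. Huo and Malek add backstepping feedback, with the aim of tracking from any initial condition, and leave the question of overflow open \cite{HM}. For the heat equation, the outputs of unconstrained $L^2$ inputs are characterized in \cite{DL}. Our goal is to treat the nonlinear channel, with inflow bounds that prevent overflow and with an arbitrary periodic demand. \\

For a linear plant, averaging the time translates of a good inflow produces an equally good periodic one. Averaging is not available for a nonlinear plant, and an inflow with a longer period, or with none, might do better. Turnpike theorems give conditions under which optimal operation is nearly steady or periodic. For integral costs they are known in linear-quadratic or local settings \cite{TZZ}, under dissipativity or strong duality assumptions \cite{TZ}, and for the Burgers equation with a small periodic target \cite{TZeZ}. For the peak error at a final time, Glashoff and Weck prove a finite bang-bang principle for the linear heat equation \cite{GW}. Near-global optimality for discretized channels on a finite horizon is studied in \cite{BP}. To our knowledge, no earlier result shows, for a class of nonlinear parabolic plants, that optimal operation has the period of the target for targets of arbitrary size. We prove this for the peak error. \\

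The result resembles the theorem of Massera \cite{Massera} and its parabolic versions \cite{CM,BPS}, by which bounded solutions of a periodic scalar equation converge to solutions of the same period. Those theorems concern a given periodic equation. Here the inflow is an arbitrary measurable function, and its periodicity is part of the conclusion. We borrow the counting of sign changes from Sturm theory \cite{Matano,Angenent}, determinants from Karlin and McGregor \cite{KM}, and a fixed point argument with a parameter from \cite{Browder,Solan}. The new ingredient is an integer that measures the delay between gate and weir. \\

We first describe the plant and state the theorem. Next we construct a family of periodic on-off schedules in which all delays are connected to one another. In the stability section we show that an optimal flow which approached none of these schedules would disconnect the family. Two examples close the paper.

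\section{Problem formulation}

This section presents the plant, the tracking problem, and the linear equation satisfied by the difference of two flows.

\subsection{The physical model}

Dropping the inertial terms from the Saint-Venant equations leaves $A_t+Q_x=0$ and $Y_x+S_f-S_b=0$ \cite{LF}. Here $A$ is the wetted area, $Q$ the discharge, $Y$ the depth and $S_b>0$ the bed slope. In a rectangular channel $A=B_0Y$, and for positive discharge the friction slope is $S_f=Q^2/K(A)^2$, with $K$ the Manning or Ch\'ezy conveyance. With a weir at $x=L$, the plant has the form
\begin{align}
A_t+Q_x&=0, & A_x&=G(x,A,Q), \label{eq:plant}\\
Q(0,t)&=u(t), & Q(L,t)&=y(t):=W(A(L,t)), \label{eq:bc}
\end{align}
where $G=B_0(S_b-Q^2/K(A)^2)$. We allow any $G\in C^\infty([0,L]\times\R^2)$ and $W\in C^\infty(\R)$ such that
\begin{equation}\label{eq:H}
c\le -G_Q\le 1/c,\qquad |G_A|\le\Lambda,\qquad c\le W'\le 1/c
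\end{equation}
for some $c,\Lambda>0$. The Hayami model corresponds to affine $G$ and $W$.

Fix gate limits $Q_-<Q_+$ and any compact interval $J=[q_-,q_+]\supset[Q_-,Q_+]$. A \emph{state} is a Lipschitz function $A(x)$ with $W(A(L))\in J$ and $A_x=G(x,A,Q)$ for some measurable $Q$ with values in $J$. An \emph{inflow} is a measurable function $u(t)$ with values in $[Q_-,Q_+]$. A \emph{flow} is a continuous function $A(x,t)$ that is a state at each time and satisfies, for some inflow $u$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_0^L A\zeta\,dx=\int_0^L Q\zeta_x\,dx+u\,\zeta(0)-y\,\zeta(L)\qquad\text{for all }\zeta\in H^1(0,L).
\end{equation}
The function $A$ determines $Q$, $u$ and $y$. A flow defined for all $t\in\R$ is called \emph{entire}.

Let $\bar A_q$ be the steady profile with discharge $q$. Comparison for the ODE in $x$, starting from $x=L$, shows that every state lies between $\bar A_{q_-}$ and $\bar A_{q_+}$. Only the values of $G$ and $W$ near a compact set therefore matter. The physical model with $q_->0$ and a smooth weir law with $W'>0$ is brought to the form \eqref{eq:H} by a modification away from that set.

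The following basic facts are proved in the Appendix. Convergence of flows always means locally uniform convergence of $A$.

\begin{lemma}\label{lem:basic}
Every initial state and inflow produce a flow on $[0,\infty)$. Flows are uniformly bounded and uniformly equicontinuous. A limit of flows is a flow, and the inflows converge weak-$*$.
\end{lemma}

\subsection{The tracking problem}

Let the demand $y_d$ and the weight $\rho>0$ be continuous and $P$-periodic. The \emph{error} of a flow is
\begin{equation}
E(t)=\frac{y_d(t)-y(t)}{\rho(t)}.
\end{equation}
Let $e_*$ be the least value of $\max|E|$ among $P$-periodic flows, and let $\cP$ be the set of $P$-periodic flows that attain it. By Lemma \ref{lem:basic}, $\cP$ is nonempty and compact. We say that $A$ \emph{converges to} $A_*$ if $\max_x|A(x,t)-A_*(x,t)|\to0$ as $t\to\infty$. A period $[iP,(i+1)P]$ is \emph{$\delta$-exceptional} for $A$ if the uniform distance from $A$ to $\cP$ on that period is at least $\delta$.

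\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] Every flow on $[0,\infty)$ satisfies $\limsup_{t\to\infty}|E(t)|\ge e_*$. The inflow of any $A_*\in\cP$ drives every initial state to $A_*$ exponentially, and so attains this bound.
\end{enumerate}
Suppose in addition that $e_*>0$.
\begin{enumerate}
\item[(b)] The inflow of every member of $\cP$ takes only the values $Q_-$ and $Q_+$, with finitely many switches per period.
\item[(c)] Every flow with $|E(t)|\le e_*$ for all large $t$ converges to a single member of $\cP$.
\item[(d)] For each $\delta>0$ there is $C(\delta)$ such that, for every $N$, a flow on $[0,NP]$ with $|E|\le e_*$ has at most $C(\delta)$ $\delta$-exceptional periods. For a flow with $\limsup|E|=e_*$, the $\delta$-exceptional periods have density zero.
\item[(e)] If $\cP$ is finite, every flow with $\limsup|E|=e_*$ converges to a single member of $\cP$.
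\end{enumerate}
For all $y_d$ in a dense $G_\delta$ subset of the continuous $P$-periodic functions, $e_*>0$ and $\cP$ has exactly one member.
\end{theorem}

Part (a) applies to every feedback law that respects the gate limits, whatever its memory or preview of the demand. It also gives a Massera theorem for tolerance bands: if some flow keeps $|y-y_d|\le\rho$ for all large $t$, then a $P$-periodic flow does so too. By (c), when $e_*>0$ a flow of period $2P,3P,\dots$ that is not $P$-periodic is strictly worse than the optimum.

\subsection{The difference of two flows}

Let $\tilde A$ and $A$ be flows with inflows $\tilde u$ and $u$. Put $w=\tilde A-A$ and $r=\tilde Q-Q$. Integrating the derivatives of $G$ and $W$ along the segment between the two flows gives
\begin{equation}\label{eq:lin}
w_t+r_x=0,\qquad r=-aw_x+bw,\qquad r(0,t)=\tilde u-u,\qquad r(L,t)=\kappa(t)w(L,t),
\end{equation}
where $a(x,t)$ and $\kappa(t)$ lie in $[c,1/c]$ and $|b|\le\Lambda a$.

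We use three classical facts, at times interior to the interval of definition.
\begin{enumerate}
\item[(R)] Flows, and hence $a$, $b$ and $\kappa$, are smooth for $0<x\le L$. This follows from the H\"older estimate for the gradient of weak solutions of uniformly parabolic conormal problems \cite{Lieberman87} and from Schauder theory \cite{LSU}. No smoothness at the gate is claimed.
\item[(U)] If $w(L,t)=0$ on an open time interval, then $w=0$ in the whole channel during that interval. Indeed $w_x(L,t)=0$ as well, so $w$ extends by zero past $x=L$. A solution of a parabolic equation with smooth coefficients that vanishes on an open set vanishes on its horizontal component \cite{SS}.
\item[(M)] If $w\ge0$ or $w\le0$ in a box $(x',L]\times(t',t]$ and $w(L,t)=0$, then $w=0$ in the box. This is the strong maximum principle together with Hopf's lemma \cite{Lieberman96}, since $w_x(L,t)=0$.
\end{enumerate}

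We now show that a region where $w$ has one sign decays unless the gate feeds it. Throughout, $\sigma$ denotes a sign $\pm1$, and $Q_\sigma$ means $Q_\pm$.

\begin{lemma}\label{lem:decay}
There is $\lambda>0$, depending only on $c,\Lambda,L$, with the following property. Let $\Omega$ be a union of components of $\{\sigma w>0\}$ in $[0,L]\times[t_0,t_1]$, and let $v=\sigma w\mathbf 1_\Omega$. If $\sigma(\tilde u-u)\le0$ for almost every $t$ with $(0,t)\in\Omega$, then
\begin{equation}\label{eq:decay}
\int_0^Lv(x,t)\,dx\le2e^{-\lambda(t-t_0)}\int_0^Lv(x,t_0)\,dx,\qquad t_0\le t\le t_1.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be smooth and convex, with $F=0$ on $(-\infty,\varepsilon]$, $F'=1$ on $[2\varepsilon,\infty)$ and $F''\le2/\varepsilon$. The parts of $\{\sigma w\ge\varepsilon\}$ inside and outside $\Omega$ are disjoint compact sets. A smooth cutoff separates them, so we may test \eqref{eq:lin} with $\sigma F'(v)$:
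\[
\frac{d}{dt}\int_0^xF(v)=F'(v(0,t))\,\sigma(\tilde u-u)-F'(v(x,t))\,\sigma r(x,t)+\int_0^xF''(v)\,(-av_x^2+bvv_x).
\]
The first term on the right is nonpositive. The last integrand is at most $F''(v)b^2v^2/(4a)=O(\varepsilon)$. Put $M(x,t)=\int_0^xv$ and let $\varepsilon\to0$. At points of $\Omega$ with $x>0$ we obtain $M_t\le-\sigma r$, in the time-integrated sense.

Let $\mu=\Lambda+1$, $\lambda=ce^{-\mu L}/3$ and $\Psi=C(2-e^{-\mu x})e^{-\lambda(t-t_0)}$, where $C>M(L,t_0)$. Then
\[
\Psi_x>0,\qquad a\Psi_{xx}-b\Psi_x<\Psi_t,\qquad -\kappa\Psi_x(L,t)<\Psi_t(L,t).
\]
Initially $M<\Psi$. Suppose that $M$ first touches $\Psi$ at $(x,t)$ with $t<t_1$. Then $x>0$. If $x<L$, we have $v=\Psi_x>0$ and $v_x\le\Psi_{xx}$ there. If $x=L$, we have $v\ge\Psi_x>0$. In both cases $(x,t)\in\Omega$ and $-\sigma r<\Psi_t$. Hence $M>\Psi$ slightly earlier, a contradiction. Letting $C$ decrease to $M(L,t_0)$ gives \eqref{eq:decay}.
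\end{proof}

The lemma has three consequences.

\emph{Forgetting.} Two flows with the same inflow approach each other exponentially in $L^1$, and hence uniformly, since they are Lipschitz in $x$. In particular, flows are unique. For a $P$-periodic inflow $u$, the iterates of the period map converge, so there is exactly one $P$-periodic flow $A_u$, and it attracts every state exponentially. This proves the second sentence of (a).

\emph{No overflow.} Comparison with the steady flow $\bar A_{Q_+}$ shows that a flow starting below this profile stays below it. Banks that contain the profile are then never overtopped. From any other state, the volume above the profile decays exponentially.

\emph{Feeding.} Suppose $\sigma w(x,t)>0$ and $t_0<t$. Then $(x,t)$ is joined, by paths in $\{\sigma w>0\}$ with times at most $t$, either to the initial line at time $t_0$, or to the gate at a set of times of positive measure where $\sigma(\tilde u-u)>0$. For entire flows the second alternative always holds, as we see by letting $t_0\to-\infty$ in \eqref{eq:decay}.

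\section{Controller design}

In this section and the next we assume $e_*>0$ unless stated otherwise. We construct the periodic schedules among which the optimal ones will be found.

\subsection{Matched schedules}

Let $\cU$ be the set of $P$-periodic inflows. It is convex, and it is compact and metrizable in the weak-$*$ topology. By Lemma \ref{lem:basic} and uniqueness, $A_u$ and its error $E_u$ depend continuously on $u\in\cU$ in the maximum norm $\|\cdot\|$. Since $\|E_u\|\ge e_*>0$, the closed periodic sets
\begin{equation}
S_\sigma(u)=\{t: E_u(t)=\sigma\|E_u\|\}
\end{equation}
are disjoint. They are the times of worst shortfall and worst surplus. If both are nonempty, their union splits into consecutive \emph{blocks} of alternating sign, a finite number $2k$ per period. The open intervals between consecutive blocks are the \emph{gaps}.

Let $\Phi$ be the set of nondecreasing functions $\varphi:\R\to\R$ with $\varphi(s+P)=\varphi(s)+P$, with the metric of $L^1(0,P)$. Define
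\begin{equation}
\lag\varphi=\frac1P\int_0^P(\varphi(s)-s)\,ds.
\end{equation}
By Helly's theorem, the sets $\{|\lag\varphi|\le R\}$ are compact.

A pair $(u,\varphi)\in\cU\times\Phi$ is \emph{matched} if for almost every $s$ there is a sign $\sigma$ with
\begin{equation}\label{eq:matched}
u(s)=Q_\sigma\qquad\text{and}\qquad\varphi(s)\in S_\sigma(u).
\end{equation}
Thus the release at time $s$ is assigned to a worst error at time $\varphi(s)$. The gate is at its upper limit if that error is a shortfall, and at its lower limit if it is a surplus.

The set $\cM$ of matched pairs is closed. Indeed, along a subsequence of a convergent sequence, $\varphi_n\to\varphi$ almost everywhere and $E_{u_n}\to E_u$ uniformly, so the signs in \eqref{eq:matched} converge almost everywhere. Since $\varphi$ is monotone, a matched inflow is either constant or has $2m$ switches per period, with
\begin{equation}\label{eq:mk}
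1\le m\le k.
\end{equation}

\subsection{Varying the lag}

We now show that matched pairs of very negative lag cannot be separated from those of very positive lag. The device in the proof is the one used in \cite{Solan} to derive Browder's theorem \cite{Browder}.

\begin{lemma}\label{lem:top}
It is impossible to write $\cM$ as a union of disjoint closed sets $\cM_+$ and $\cM_-$ such that, for some $R>0$, each $\cM_\sigma$ contains all matched pairs with $\sigma\lag\varphi\ge R$.
\end{lemma}

\begin{proof}
Suppose that such sets exist. Choose a continuous $\chi:\cU\times\Phi\to[-1,1]$ equal to $\sigma$ on $\cM_\sigma$. Let $\Theta=[-R-P,R+P]$, let $\pi$ be the nearest-point projection onto $\Theta$, and fix $0<\varepsilon<e_*/P^2$.

For $(u,\theta)\in\cU\times\Theta$, let $\varphi(s)$ maximize
\[
t\mapsto|E_u(t)|-\varepsilon(t-s-\theta)^2
\]
over $\R$. If $t,t'$ are maximizers for $s,s'$, adding the two optimality inequalities gives $(t-t')(s-s')\ge0$. The maximizer is therefore unique outside a countable set of $s$, and $\varphi\in\Phi$. Since $E_u$ is periodic,
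\begin{equation}\label{eq:near}
|\varphi(s)-s-\theta|\le P/2,\qquad|E_u(\varphi(s))|\ge\|E_u\|-\varepsilon P^2/4>0.
\end{equation}
Put $U(s)=Q_\sigma$, where $\sigma$ is the sign of $E_u(\varphi(s))$.

If $(u_n,\theta_n)\to(u,\theta)$, then $\varphi_n(s)\to\varphi(s)$ and $U_n(s)\to U(s)$ wherever the limiting maximizer is unique. Hence
\[
(u,\theta)\mapsto\bigl(U,\ \pi(\theta-\chi(u,\varphi))\bigr)
\]
is a continuous map of the compact convex set $\cU\times\Theta$ into itself. It has a fixed point by the Schauder--Tychonoff theorem.

Let $\varepsilon\to0$ along a sequence for which the fixed points and their functions $\varphi$ converge, the latter almost everywhere. By \eqref{eq:near}, the limit $(u,\varphi)$ is matched, and
\[
|\lag\varphi-\theta|\le P/2,\qquad\theta=\pi(\theta-\chi(u,\varphi)).
\]
The pair belongs to some $\cM_\sigma$, so $\theta=\pi(\theta-\sigma)$. This forces $\theta=-\sigma(R+P)$. The pair then belongs to $\cM_{-\sigma}$ as well, a contradiction.
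\end{proof}

\section{Stability analysis}

We now compare an arbitrary flow with the matched schedules by following the sign changes of their difference.

\subsection{The difference does not die out}

We first need a form of backward uniqueness that allows different inflows and rough coefficients at the gate. Its proof uses the determinants of \cite{KM}.

\begin{lemma}\label{lem:alive}
Suppose that $w(\cdot,t_0)\not\equiv0$ has finitely many sign changes, and that $\tilde u-u$ has finitely many sign changes on $(t_0,t_1)$. Then $w(\cdot,t)\not\equiv0$ for $t_0<t<t_1$.
\end{lemma}

\begin{proof}
Regard \eqref{eq:lin} as a linear problem with given coefficients. It is well posed in $C_tL^2_x\cap L^2_tH^1_x$. Split the data into pieces of one sign and write $w=\sum_j\pm g_j$, with the solutions $g_j$ ordered as follows. First come those with zero initial value and gate flux $|\tilde u-u|\mathbf 1_I$, one for each sign interval $I$, the latest interval first. Then come those with zero gate flux and initial value $|w(\cdot,t_0)|\mathbf 1_O$, one for each sign interval $O$, from left to right.

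For $j_1<\dots<j_p$, put
\[
H(x_1,\dots,x_p,t)=\det\bigl[g_{j_l}(x_i,t)\bigr]_{i,l=1}^p.
\]
We claim that $H\ge0$ in the chamber $0<x_1<\dots<x_p<L$. By the product rule, $H$ is an energy solution of
\begin{equation}\label{eq:det}
H_t=\sum_{i=1}^p\partial_{x_i}\bigl(a(x_i,t)\,\partial_{x_i}H-b(x_i,t)H\bigr).
\end{equation}
It vanishes on the walls $x_i=x_{i+1}$, and its outward flux on the face $x_p=L$ is $\kappa H$.

If $g_{j_1}$ is of the second kind, so are all the other columns. Then $H\ge0$ initially, because the supports are ordered, and there is no flux on the face $x_1=0$. If $g_{j_1}$ is of the first kind, then $H=0$ until its interval $I$ begins. After that time no other column has gate flux. The inward flux on $x_1=0$ is then $|\tilde u-u|\mathbf 1_I$ times the determinant for $j_2,\dots,j_p$. This is nonnegative by induction on $p$, the empty determinant being $1$. In both cases, testing with $\min(H,0)$, extended antisymmetrically from the chamber, and applying Gronwall's inequality proves the claim.

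The $g_j$ are smooth in the interior. By the strong maximum principle for \eqref{eq:det}, a determinant that is not identically zero at one time is not identically zero at any later time. The rank of the family $\{g_j(\cdot,t)\}$ is therefore nondecreasing in $t$.

Suppose that $t^*<t_1$ is the first time with $w(\cdot,t^*)\equiv0$. Choose among the $g_j(\cdot,t^*)$ a basis of their span. Slightly before $t^*$, these functions are still independent by continuity, and they still span because the rank is no larger. Thus $w=\sum c_j(t)g_j$ over this basis, with smooth coefficients and $c_j(t^*)=0$. Since $w$ and the $g_j$ solve the same equation, $\sum c_j'g_j=0$. The coefficients are constant, so $w$ vanishes before $t^*$, a contradiction.
\end{proof}

\subsection{Counting sign changes}

Let $u\in\cU$ be on-off with $2m\ge2$ switches per period. Label the consecutive open intervals between switches as $I_l$, $l\in\mathbb Z$, so that $u=Q_{\sigma_l}$ on $I_l$, where $\sigma_l=(-1)^l$. Let $\tilde A$ be any flow on $[T_0,T_1]$, and put $w=\tilde A-A_u$. Then
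\begin{equation}\label{eq:signs}
\sigma_l(\tilde u-u)\le0\quad\text{on }I_l.
\end{equation}
We say that a time $t$ is \emph{linked} to $I_l$ if a path in $\{-\sigma_lw>0\}$, with times in $(T_0,t]$, joins $(L,t)$ to $\{0\}\times I_l$. A link survives small uniform perturbations of $w$ and small displacements of the switches. If $\tilde A$ is entire, the feeding property shows that every $t$ with $w(L,t)\ne0$ is linked to some interval.

The next lemma says that each alternation at the weir uses up a switch at the gate, even when $w$ only touches zero.

\begin{lemma}\label{lem:chain}
Let $t_0\in(T_0,T_1)$ be linked to $I_l$. Then $w(L,\cdot)$ vanishes on no interval after $t_0$. Moreover, let $n\ge1$ and let $t_0<t_1<\dots<t_n<T_1$ satisfy
\[
(-1)^iw(L,t_0)\,w(L,t_i)\ge0,\qquad 1\le i\le n.
\]
Then $I_{l+n}$ begins before $t_n$. If $t_n$ is linked to $I_{l'}$, then $l'\ge l+n$.
\end{lemma}

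\begin{proof}
Two paths in a rectangle whose endpoints interlace on its boundary must meet. Order the weir side of a space-time rectangle by increasing time, and continue along its top toward the gate. Suppose that disjoint paths start at points $\gamma<\gamma'$ of this arc. If the first ends at the gate, and the second ends at the gate or on the initial line, then the second ends at the gate at a later time. We call this the ordering rule.

Take points $L>x_1>\dots>x_p>0$ at which $w(\cdot,t_0)$ alternates strictly, beginning with the sign opposite to that of $w(L,t_0)$. By the feeding property and \eqref{eq:signs}, each is joined within its sign set to the initial line or to an interval $I_{l_i}$ of the appropriate parity. Consecutive paths are disjoint because their signs differ. Starting from the given link, the ordering rule shows that all paths end at the gate and that $l<l_1<\dots<l_p$. These intervals begin before $t_0$, so $p$ is bounded. Lemma \ref{lem:alive} now gives $w(\cdot,t)\not\equiv0$ for $t_0<t<T_1$. The first assertion follows from (U).

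Let $\epsilon_i$ be the sign of $(-1)^iw(L,t_0)$. We choose points $p_i$ with $\epsilon_iw(p_i)>0$ and paths $\Gamma_i$, for $i=n,n-1,\dots,1$ in that order. If $w(L,t_i)\ne0$, let $p_i=(L,t_i)$. Otherwise (M) and the first assertion provide such points arbitrarily near $(L,t_i)$, with times in $(t_{i-1},t_i]$. For $i<n$, take $p_i$ so near that the segment from $p_i$ to $(L,t_i)$ misses the compact path $\Gamma_{i+1}$. This is possible because $w\ne0$ on that path. Let $\Gamma_i$ be a path from $p_i$ supplied by the feeding property. Use the given link for $\Gamma_0$, and for $\Gamma_n$ if one is given.

Extend each $\Gamma_i$ by its segment. Consecutive extended paths are disjoint: their main parts have opposite signs, the earlier segment misses the later main part by construction, and the later segment lies after time $t_i$. By the ordering rule they end at the gate at increasing times, in intervals of alternating parity. The label of the last interval is thus at least $l+n$, and that interval begins before $t_n$.
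\end{proof}

For entire flows this gives a count per period.

\begin{lemma}\label{lem:count}
Let $u\in\cU$, let $Z\ne A_u$ be an entire flow, and put $w=Z-A_u$.
\begin{enumerate}
\item[(i)] If $u\equiv Q_\sigma$, then $\sigma w(L,t)<0$ for all large $t$.
\item[(ii)] Let $u$ be on-off with $2m\ge2$ switches per period. If $t_1<\dots<t_{2p}<t_1+P$ satisfy $(-1)^iw(L,t_i+nP)\ge0$ for all $i$ and all integers $n$, then $p\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the feeding property gives $\sigma w\le0$ everywhere. By (M), a zero of $w(L,\cdot)$ forces $w=0$ at all earlier times. Arbitrarily late zeros would thus give $Z=A_u$.

In (ii), fact (U) gives a time $t_0$ with $w(L,t_0)\ne0$, and this time is linked to some interval. The next $N$ periods contain at least $2pN-1$ times that alternate as in Lemma \ref{lem:chain}. Only $2mN$ intervals begin during those periods. Hence $2pN\le2mN+O(1)$, and $p\le m$.
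\end{proof}

\subsection{The delay index}

For entire flows $Z,Z'$ and a tolerance $e$, write $Z\to_eZ'$ if there are integers $N_n\to\infty$ and flows $A_n$ on $[-n,N_nP+n]$, with error bounded by $e$, such that
\begin{equation}\label{eq:arrow}
A_n\to Z\qquad\text{and}\qquad A_n(\cdot,\cdot+N_nP)\to Z'.
\end{equation}
The following proposition is the core of the proof.

\begin{proposition}\label{prop:core}
Let $\cZ$ be a nonempty set of entire flows. Assume one of the following:
\begin{enumerate}
\item[(i)] $Z\to_{e_*}Z'$ for all $Z,Z'\in\cZ$;
\item[(ii)] $\cP$ is finite, and $Z\to_eZ'$ for all $Z,Z'\in\cZ$ and all $e>e_*$.
\end{enumerate}
Then $\cZ=\{A_u\}$ for some matched pair $(u,\varphi)$, and $A_u\in\cP$.
\end{proposition}

\begin{proof}
All members of $\cZ$ have error bounded by $e_*$, so the last assertion follows from the first. Suppose that the first fails. Then for every matched pair $(u,\varphi)$ there is $Z\in\cZ$ with $Z\ne A_u$. We use this to split $\cM$ in the way that Lemma \ref{lem:top} forbids.

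Since $W$ is increasing, any flow $\tilde A$ with error bounded by $\|E_u\|$ satisfies
\begin{equation}\label{eq:active}
\sigma(\tilde A-A_u)(L,t)\ge0\qquad\text{for }t\in S_\sigma(u).
\end{equation}
This applies to every member of $\cZ$, because $\|E_u\|\ge e_*$.

\medskip
\emph{Step 1: every matched pair has as many blocks as switches.}
If $u\equiv Q_\sigma$, then $S_\sigma(u)$ is nonempty by \eqref{eq:matched}, and \eqref{eq:active} contradicts Lemma \ref{lem:count}(i). So $u$ has $2m\ge2$ switches. Choosing one time in each block, we get $k\le m$ from Lemma \ref{lem:count}(ii). By \eqref{eq:mk}, $k=m$.

Consequently $\varphi$ maps almost all of $I_l$ into a single block $B_l$. This labels the blocks consecutively. The block $B_l$ has sign $\sigma_l$, and $B_{l+2m}=B_l+P$.

\medskip
\emph{Step 2: definition of the index.}
A \emph{witness} for $u$ consists of a flow $Z\in\cZ$, a time $t$ in a gap, and an interval $I_l$ to which $t$ is linked for $w=Z-A_u$. Witnesses exist. Indeed, for $Z\ne A_u$, fact (U) gives a linked time, and by Lemma \ref{lem:chain} every later gap contains a time with $w(L,t)\ne0$.

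Of the two blocks adjacent to the gap, let $B_j$ be the one whose sign is that of $w(L,t)$. The \emph{value} of the witness is the odd integer $l-j$. It does not depend on where the labelling starts.

We claim that all witnesses have the same value if (i) holds or if $\|E_u\|>e_*$. Take witnesses $(Z,t,I_l)$ and $(Z',t',I_{l'})$, with blocks $B_j$ and $B_{j'}$. There are flows $A_n$ as in \eqref{eq:arrow} with error bounded by $\|E_u\|$. For large $n$, both links persist for $A_n-A_u$. Thus $t$ is linked to $I_l$, and $t'+N_nP$ is linked to $I_{l'+2mN_n}$.

Between these two times choose one point in each block $B_i$ with $j<i<j'+2mN_n$. By \eqref{eq:active}, Lemma \ref{lem:chain} applies and gives
\[
l'+2mN_n\ge l+(j'+2mN_n-j).
\]
Hence $l'-j'\ge l-j$. Exchanging the witnesses proves the claim. Denote the common value by $d(u,\varphi)$.

If only (ii) holds, there remain the finitely many inflows with $\|E_u\|=e_*$. For each of those that occurs in $\cM$, fix one witness and use its value to define $d(u,\varphi)$ for every matching $\varphi$.

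\medskip
\emph{Step 3: the index is locally constant on $\cM$.}
Let $(u_n,\varphi_n)\to(u,\varphi)$ in $\cM$. Since $u$ takes only the extreme values $Q_\pm$, weak-$*$ convergence implies convergence in $L^1(0,P)$. Thus $m_n\ge m$ for large $n$. The sets $S_\sigma(u_n)$ lie in shrinking neighborhoods of $S_\sigma(u)$, so $k_n\le k$. By Step 1,
\[
m\le m_n=k_n\le k=m.
\]
The switches of $u_n$ therefore converge to those of $u$, and exactly one block of $u_n$ lies near each $B_l$. Since $\varphi_n\to\varphi$ in measure, this block is matched to the interval near $I_l$.

The witness used for $u$ is thus also a witness for $u_n$, with the same value. This value is $d(u_n,\varphi_n)$ whenever all witnesses for $u_n$ agree. If instead $u_n$ is one of the finitely many remaining inflows and $n$ is large, then $u_n=u$ and the fixed witness is the same. In either case $d(u_n,\varphi_n)=d(u,\varphi)$ for large $n$.

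\medskip
\emph{Step 4: the contradiction.}
Replacing $\varphi$ by $\varphi+P$ preserves matching and lowers the label of each block by $2m$. Hence
\begin{equation}
d(u,\varphi+P)=d(u,\varphi)+2m,\qquad m\ge1.
\end{equation}
By Step 3, $d$ is bounded on the compact set of matched pairs with $0\le\lag\varphi\le P$. It follows that $d>0$ for all sufficiently large lags, and $d<0$ for all sufficiently negative lags. Since $d$ is odd, the closed sets $\{d>0\}$ and $\{d<0\}$ partition $\cM$. This contradicts Lemma \ref{lem:top}.
\end{proof}

\subsection{Proof of the theorem}

\emph{Parts (c) and (e).} Let $\cZ$ be the set of subsequential limits of $A(\cdot,\cdot+nP)$ as $n\to\infty$. It is nonempty by Lemma \ref{lem:basic}. Translates of $A$ itself verify hypothesis (i) of Proposition \ref{prop:core} in case (c), and hypothesis (ii) in case (e). So $\cZ$ is a single member of $\cP$, and by compactness $A$ converges to it.

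\medskip
\emph{Part (b).} Apply the proposition to $\cZ=\{A_*\}$, where $A_*\in\cP$. The inflow of $A_*$ is matched, so it is on-off with finitely many switches per period.

\medskip
\emph{Part (a).} Only the lower bound remains, and it is trivial if $e_*=0$. If $e_*>0$ and $\limsup|E|<e_*$, then by (c) the flow converges to a $P$-periodic flow with peak error less than $e_*$. This is impossible.

\medskip
\emph{Part (d).} Suppose that no bound $C(\delta)$ exists. For each $n$ we can then find a flow with $|E|\le e_*$ and with $n$ exceptional periods, each at distance at least $n$ from the others and from the ends of the time interval. Translate each of these periods to $[0,P]$, and extend the translates as constants in time outside their intervals.

All these functions lie in one compact subset of the metric space $C([0,L]\times\R)$, with locally uniform convergence. Two of the $n$ translates are therefore at a distance tending to zero. Along a subsequence both converge to an entire flow $Z$, and $Z\to_{e_*}Z$. The proposition gives $Z\in\cP$. But $[0,P]$ is $\delta$-exceptional for $Z$, a contradiction.

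Now suppose that $\limsup|E|=e_*$, and fix $N$. Every sufficiently late run of $N$ periods contains at most $C(\delta)$ exceptional ones, since otherwise a limit of translates would violate the bound just proved. Their upper density is at most $C(\delta)/N$, and $N$ is arbitrary.

\medskip
\emph{Generic uniqueness.} The demands with $e_*=0$ are the outflows of $P$-periodic flows. They form a compact, hence nowhere dense, set. By Lemma \ref{lem:basic}, the demands with $e_*>0$ and $\operatorname{diam}\cP<1/n$ form an open set. It remains to approximate a demand with $e_*>0$ by demands with a unique optimum.

Take $A_u\in\cP$, so that $u$ is matched. If $u$ is constant, the optimum is already unique by \eqref{eq:active} and Lemma \ref{lem:count}(i). Otherwise fix $0<\varepsilon<e_*$, and let $\hat E$ be $E_u$ truncated at $\pm(e_*-\varepsilon)$. Replace $y_d$ by $y_d-\rho(E_u-\hat E)$. Every error changes by at most $\varepsilon$, and the new error of $A_u$ is $\hat E$. The new optimal value is thus $e_*-\varepsilon$.

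Suppose that $Z\ne A_u$ is also optimal for the new demand, and put $w=Z-A_u$. Then $\sigma w(L,t)\ge0$ wherever $\sigma E_u(t)\ge e_*-\varepsilon$. The old error of $Z$ has norm exactly $e_*$, so it equals $\sigma e_*$ at some time $t$, for some $\sigma$. The change of demand must reduce it by the full amount $\varepsilon$ there. This forces $E_u(t)=\sigma e_*$, and hence $w(L,t)=0$.

In the block containing $t$, use the three times $t-\eta,t,t+\eta$ with $\eta$ small. At these times $w$ has the weak signs $\sigma,-\sigma,\sigma$. With one time from each other block, we obtain $2k+2$ alternating times per period. Lemma \ref{lem:count}(ii) gives $k+1\le m$, contrary to \eqref{eq:mk}. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Examples}

We first apply the theorem to a large sinusoidal demand. Let $Q_0=(Q_++Q_-)/2$, $h=(Q_+-Q_-)/2$, $\rho=1$, and
\[
y_d(t)=Q_0+\alpha\sin(2\pi t/P),\qquad\alpha>2h.
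\]
By comparison with the steady flows, periodic outflows satisfy $|y-Q_0|\le h$, so $e_*\ge\alpha-h>h$. A worst shortfall can then occur only where the sine is positive, and a worst surplus only where it is negative. There are at most two blocks per period, so by \eqref{eq:mk} an optimal inflow has at most two switches. The constant inflows $Q_\pm$ have error $\alpha+h$, which is worse than the error $\alpha$ of the constant inflow $Q_0$. Thus, in every channel satisfying \eqref{eq:H}, the best long-run error is attained by raising the inflow once and lowering it once per period. The infinite-horizon problem reduces to the choice of two times. \\

The second example shows that compactness and exponential forgetting alone do not imply the theorem. Take the linear Hayami plant, but ask the nonmonotone quantity $(y-Q_0)^2$ to follow the $P$-periodic signal $\varepsilon^2\sin^2(\pi t/P)$. A sinusoidal inflow produces a sinusoidal outflow, whose amplitude is nonzero by (U). For small $\varepsilon$, an inflow of period $2P$ therefore tracks the signal exactly. A $P$-periodic flow could do so only with $y-Q_0=\pm\varepsilon|\sin(\pi t/P)|$, which contradicts (R). By compactness, the best $P$-periodic error is positive. Doubling the period is strictly better for this problem.

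\section{Conclusions}

For the nonlinear zero-inertia channel, a fixed schedule with the period of the demand attains the least long-run peak error from every initial state. No feedback law obeying the same gate limits can lower that error. When the demand cannot be met exactly, the optimal periodic schedules are on-off, and every flow that holds the optimal tolerance converges to one of them.

The proof needs uniform parabolicity and a single outflow. It does not cover a dry bed, zero discharge, the inertial terms of the Saint-Venant equations, integral costs or quasi-periodic demands. Uniqueness of the optimal schedule is proved for generic demands only. If a demand has infinitely many optimal schedules, then for flows that reach the optimal error only in the limit we obtain the density statement (d), and we do not claim convergence.

\section{Appendix}

We prove Lemma \ref{lem:basic}. States are uniformly bounded and uniformly Lipschitz in $x$. By \eqref{eq:weak}, the average of a flow over an interval of length $\ell$ is Lipschitz in time with constant $C/\ell$. Hence
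\begin{equation}\label{eq:holder}
|A(x,t)-A(x,s)|\le C\bigl(\ell+|t-s|/\ell\bigr),\qquad0<\ell\le L,
\end{equation}
which gives equicontinuity.

Let flows $A_n$ converge uniformly to $A$ on $[0,L]\times[t_0,t_1]$. Along a subsequence, $Q_n\rightharpoonup Q$ and $u_n\rightharpoonup u$ weak-$*$, and \eqref{eq:weak} passes to the limit. Testing with the solution itself gives
\begin{equation}\label{eq:energy}
\frac12\int_0^LA^2\,dx\,\Big|_{t_0}^{t_1}=\iint QA_x\,dx\,dt+\int_{t_0}^{t_1}\bigl(uA(0,t)-yA(L,t)\bigr)\,dt,
\end{equation}
and the same identity holds for each $A_n$. Thus $\iint Q_n\,\partial_xA_n\to\iint QA_x$. Since $\partial_xA_n=G(x,A,Q_n)+o(1)$ in $L^2$, assumption \eqref{eq:H} yields
\[
c\iint|Q_n-Q|^2\le-\iint(Q_n-Q)\bigl(G(x,A,Q_n)-G(x,A,Q)\bigr)\longrightarrow0.
\]
So $A_x=G(x,A,Q)$. Each $A(\cdot,t)$ is a state, because the conditions $G(x,A,q_+)\le A_x\le G(x,A,q_-)$ and $W(A(L))\in J$ are closed under uniform limits. Hence $A$ is a flow. It determines $u$, so the whole sequence of inflows converges.

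For existence, let $\Delta=L/N$ and $x_i=i\Delta$, and sample the initial state at these points. Solve the globally Lipschitz system
\[
\Delta\dot A_i=Q_{i-1}-Q_i,\qquad1\le i\le N,
\]
where now $Q_0=u$ and $Q_N=W(A_N)$, and the other $Q_i$ are defined by $A_{i+1}=A_i+\Delta G(x_i,A_i,Q_i)$. Differentiation gives
\begin{align*}
\Delta^2|G_Q|\,\dot Q_i&=(1+\Delta G_A)(Q_{i-1}-Q_i)+(Q_{i+1}-Q_i),\qquad1\le i<N,\\
\Delta\dot Q_N&=W'(A_N)(Q_{N-1}-Q_N).
\end{align*}
Initially all $Q_i$ lie within $o(1)$ of $J$. For $\Delta\Lambda<1$, the maximum principle keeps them there. The $A_i$ are then bounded, by the discrete Gronwall inequality from $i=N$, and so are their difference quotients. Estimate \eqref{eq:holder} holds for $\ell\ge\Delta$.

Interpolate $A_i$ linearly and $Q_i$ by steps, taking $A$ constant on the first cell. A subsequence of the interpolants of $A$ converges locally uniformly. Summation by parts gives \eqref{eq:weak} for smooth $\zeta$, and also \eqref{eq:energy}, up to errors tending to zero. The preceding argument then shows that the limit is a flow with the given data. \qed

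\end{document}
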